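\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\ep}{\epsilon}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}

\begin{document}

\title[Blind control of a random walk]{Blind control of a random walk with a target site}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random walk, stochastic control, partial observation, renewal process}
\subjclass[2020]{Primary: 60G50; Secondary: 93E20, 60K05}

\begin{abstract}
A simple random walk on $\ZZ^d$ may pause for up to $m-1$ consecutive time units, where $m\geq 2$, and aims to be at the origin at time $n$. We study the best success probability for a \emph{blind} walker, which knows the time and notices its visits to the origin but observes nothing else. For $d=1$ and all $n\geq m$, this probability is $(n/m)^{-\beta_m}e^{O(1/\sqrt m)}$, where $\beta_m<1/2$ solves an explicit equation. It tends to 1 if and only if $m\gg(\log n)^2$. For $d=2$ it is asymptotic to a constant times $(\log n)^{m-1}/n$ when $m$ is fixed, it is $n^{-1/a+o(1)}$ when $m\sim(\log n)^a$ with $a\geq 1$, and it has a positive limit, which we identify, when $m\sim n^\ep$. For $d\geq3$ we find its order uniformly in $n\geq m$. For fixed $m$ this order is $n^{-d/2}$.
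\end{abstract}

\maketitle

\section{Introduction.}
Let $d\geq1$ and $m\geq2$ be integers. A walker starts from $W_0=0$ in $\ZZ^d$. At each of the times $1,\dots,n$ it either stays in place or makes a step of symmetric simple random walk (SSRW). It may stay in place at most $m-1$ times in a row, and it succeeds if $W_n=0$. We say that it moves \emph{fast} while it steps at every time, and \emph{slowly} while it steps once in every $m$ time units.

This problem is due to Alexander \cite{Al13}, who let each decision depend on the whole past trajectory and let $m=m_n$ grow with $n$. For $d=1$ he showed that the success probability can be made to approach 1 if $m_n\gg(\log n)^{2+\gamma}$ for some $\gamma>0$. For $d=2$ he showed that it can be kept away from 0 if $m_n\gg n^\ep$ for some $\ep>0$.

The strategies in \cite{Al13} use very little of the information available to them. Time is cut into predetermined stages, and in each stage the walker moves fast until it meets the origin and slowly afterwards. It never needs to know how far from the origin it is. Accordingly, we call a strategy \emph{blind} if, for every $i$, the decision at time $i$ is a function of
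\[
  \big(1_{\{W_j=0\}}:\ 0\leq j<i\big).
\]
The function may depend on $i$, $m$ and $n$. Our object of study is
\[
  v(n)=v_m(n)=\max_{\text{blind strategies}}P(W_n=0).
\]
Below, $c,C,C_1,\dots$ are positive constants. They, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ unless we say otherwise. Moving fast throughout, after one initial pause if $n$ is odd, gives
\begin{equation}\label{trivial}
  v_m(n)\geq cn^{-d/2}.
\end{equation}
A walker that sees its position can beat \eqref{trivial} by a power of $n$ in every dimension, even with $m=2$; see Remark \ref{sighted}.

How much of this advantage can be had blind? And how large must $m_n$ really be for strategies of the kind used in \cite{Al13} to work? We answer both questions. For fixed $m$, the blind walker gains a power of $n$ when $d=1$, a power of $\log n$ when $d=2$, and at most a constant factor when $d\geq3$.

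For $0\leq\beta\leq1/2$ and $1\leq z\leq m$, put
\[
  J(\beta,z)=\beta\int_0^1\left(\sqrt{\frac{z}{\max(1-y,\,z-my)}}-1\right)\frac{dy}{y^{1+\beta}}.
\]
Let $\Lambda=\max_{y>0}y/\cosh y=0.6627\dots$ be the Laplace limit constant.

\begin{theorem}\label{1d}
Let $d=1$. For each $m\geq2$ the equation $\max_{1\leq z\leq m}J(\beta,z)=1$ has a unique solution $\beta_m\in(0,1/2)$, and
\[
  \left|\log v_m(n)+\beta_m\log\frac nm\right|\leq\frac{C}{\sqrt m}\quad\text{for all }n\geq m\geq2.
\]
As $m\to\infty$ we have $\beta_m\sim1/(2\Lambda\sqrt m)$. Consequently, if $2\leq m_n\leq n$ and $(\log n)/\sqrt{m_n}\to\lambda\in[0,\infty]$, then $v_{m_n}(n)\to e^{-\lambda/(2\Lambda)}$.
\end{theorem}

Thus the $\gamma$ in Alexander's condition can be removed, and the resulting condition $m_n\gg(\log n)^2$ is necessary for blind strategies. The strategy behind our lower bound has no predetermined stages. After each visit to 0 the walker moves slowly. It begins to move fast if it has not returned when the time remaining has fallen to a fixed fraction of what it was at that visit. For large $m$ this fraction is about $0.305$.

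In the plane there are three regimes. To describe the last of them, let $F(u)=1$ for $u\leq1$, and for $u>1$ let
\begin{equation}\label{Fdef}
  F(u)=\sup\prod_{j=1}^k\frac{1-(a_j-a_{j-1})}{a_{j-1}}.
\end{equation}
The supremum is over all $k\geq1$ and all chains $1=a_0\leq\dots\leq a_k=u$ whose gaps are at most 1.

\begin{theorem}\label{2d}
Let $d=2$.
\begin{itemize}
\item[(i)] For each fixed $m\geq2$ there is $A_m\in(0,\infty)$ such that
\[
  v_m(n)\sim A_m\frac{(\log n)^{m-1}}{n}\quad\text{as }n\to\infty.
\]
\end{itemize}
Now let $2\leq m_n\leq n$ and $u_n=\log n/\log m_n$.
\begin{itemize}
\item[(ii)] If $u_n\to\infty$, then $-\log v_{m_n}(n)\sim\min(\log n,\ u_n\log u_n)$.
\item[(iii)] If $u_n\to u<\infty$, then $v_{m_n}(n)\to F(u)>0$. Moreover $F(u)=2-u$ on $[1,3/2]$, and $F(u)=(\sqrt2-\sqrt{u-1})^2$ on $[3/2,2]$.
\end{itemize}
\end{theorem}

By (i), each additional unit of permitted waiting is worth exactly one factor of $\log n$. By (ii), $m_n\sim(\log n)^a$ gives $v_{m_n}(n)=n^{-\min(1,1/a)+o(1)}$, so the exponent starts to improve at $a=1$. Part (ii) also shows that Alexander's polynomial condition is necessary for blind strategies. By (iii), the optimal probability for $m_n\sim\sqrt n$ tends to $3-2\sqrt2$.

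For $d\geq3$, define $U(x)=x$ for $0\leq x\leq m$, and for $x\geq m$ define
\[
  U(x)=\begin{cases}
  \sqrt{mx} & \text{if }d=3,\ x\leq m^2,\\
  m^{3/2}\big(1+\log\min(x/m^2,m)\big) & \text{if }d=3,\ x\geq m^2,\\
  m\big(1+\log\min(x/m,m)\big) & \text{if }d=4,\\
  m & \text{if }d\geq5.
  \end{cases}
\]

\begin{theorem}\label{3d}
Let $d\geq3$. Then $v_m(n)\asymp(m/n)^{d/2}\,U(n/m)$, uniformly over $n\geq m\geq2$. In particular, for fixed $m$ the order of $v_m(n)$ is $n^{-d/2}$.
\end{theorem}

\begin{remark}
The earlier work known to us optimizes over controls which observe the position. McNamara \cite{Mc85} obtained power laws for a one-dimensional diffusion with controlled variance. Gurel-Gurevich, Peres and Zeitouni \cite{GPZ14} treated a walk on $\ZZ$ whose holding probability is chosen from $[0,q]$, $0<q<1$. They bounded the optimal probability between two powers of $n$, with exponents in $(0,1/2)$ that tend to 0 as $q\to1$. Their control for $q$ near 1 is blind, but the one which beats the exponent $1/2$ for every $q$ is not. Armstrong and Zeitouni \cite{AZ16} found the exact exponent for a wide class of controlled martingales in $\RR^d$, with a ball as target. It comes from a self-similar solution of a nonlinear parabolic equation.

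For blind strategies, that equation is replaced by a nonlinear renewal equation in the time variable alone. From \cite{AZ16} we take the idea of bending a self-similar solution into discrete sub- and supersolutions. Our lower bounds in Theorem \ref{2d}(ii) and (iii) are optimized forms of the stage construction in \cite{Al13}.
\end{remark}

\begin{remark}\label{sighted}
For fixed $m\geq2$ and $d\geq2$, Theorems \ref{2d} and \ref{3d} show that blindness costs a power of $n$. Indeed, the following adaptation of the multiscale argument in \cite{GPZ14} gives a sighted walker success probability at least $cn^{-d/2+\ep}$, with $c,\ep>0$ depending on $d$ and $m$.

Let $\varphi_s$ be the centered Gaussian density with covariance $(s/d)I$. Choose $R,\gamma>0$ with $\int_{|x|\leq R}\max(\varphi_1,\varphi_{1/m})>1+2\gamma$. For an integer $B\geq 2$ put $t_k=2mB^k$, and let $D_k$ be the set of even sites with $|x|\leq R\sqrt{t_k}$. When time $t_k$ remains, the walker looks at its position $x$. Until time $t_{k-1}$ remains, it moves fast if $\varphi_1>\varphi_{1/m}$ at $x/\sqrt{t_k}$, and slowly otherwise. If $B$ is large and $k>k_0$, the local central limit theorem shows that the transition probabilities of this stage satisfy $\sum_{x\in D_k}P(x\to y)\geq1+\gamma$ for all $y\in D_{k-1}$. So each stage multiplies the smallest point probability in the current window by at least $1+\gamma$. By moving fast at the start, with one pause if parity requires it, the walker makes this minimum at least $cn^{-d/2}$ at the largest $t_k\leq n/2$. There are $\log_Bn-O(1)$ stages, and the last $t_{k_0}$ time units cost a constant factor.
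\end{remark}

\section{Proof of Theorem \ref{1d}}
We begin with a reduction which is valid in all dimensions. Let $Y_j$ be the walker's position after $j$ actual steps, so that $\{Y_j\}$ is a SSRW. Let $2\xi$ be its first return time to 0, and write
\[
  p_k=P(\xi=k),\qquad q(x)=P(\xi>x).
\]
A \emph{schedule from $t$} is a sequence of integers $r=(r_k)_{k\geq0}$ with
\[
  r_0=t,\qquad 2\leq r_{k-1}-r_k\leq2m.
\]
We interpret $r_k$ as the time remaining after $2k$ steps of an excursion from 0. Functions of the time remaining, including $v$, are always set equal to 0 on the negative integers. Define
\[
  Tg(t)=\max_r\sum_{k\geq1}p_k\,g(r_k),
\]
where the maximum is over schedules from $t$. The operator $T$ is monotone and commutes with multiplication by positive constants.

\begin{lemma}\label{dp}
{\rm(a)} We have $v(t)=1$ for $0\leq t<m$, and $v(t)=Tv(t)$ for $t\geq m$.

{\rm(b)} Let $t_0\geq m$. If $v\leq g$ on $[0,t_0)$ and $Tg\leq g$ on $[t_0,n]$, then $v\leq g$ on $[0,n]$. The same holds with these three inequalities reversed.

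{\rm(c)} For each integer $K$ with $\lfloor t/2m\rfloor\leq K\leq t/2$, the formula
\begin{equation}\label{slowfast}
  r_k=\max\big(t-2mk,\ 2(K-k)\big)
\end{equation}
defines a schedule from $t$, for which $r_k\geq0$ exactly when $k\leq K$. If $g$ is nonnegative and nonincreasing on $\{0,1,\dots\}$, then one of these schedules attains $Tg(t)$.
\end{lemma}

\begin{proof}
For $t<m$ the walker need not move. Let the horizon be $t\geq m$, so that it must leave 0. Until it returns, a blind walker makes no random observation. Its steps up to the return therefore occur at deterministic times, with gaps in $\{1,\dots,m\}$. We extend these times arbitrarily beyond the horizon, and they determine a schedule. Every schedule arises in this way. On $\{\xi=k\}$ the walker fails if $r_k<0$, and otherwise it faces an independent copy of the problem with horizon $r_k$. This proves (a). Part (b) follows by induction on $t$.

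The first statement in (c) is immediate. Given any schedule from $t$, let $K$ be its last index with $r_K\geq0$. Then $\lfloor t/2m\rfloor\leq K\leq t/2$, and for $k\leq K$ the value $r_k$ is at least the right side of \eqref{slowfast}. This gives the second statement.
\end{proof}

For real $x\geq0$ write $\lv(x)=\min_{0\leq t\leq x}v(t)$. Let $0\leq s<t$ be integers and let $N=\lceil(t-s)/m\rceil$. A walker with horizon $t$ can make its $N$th step exactly when time $s$ remains, and then move fast until it is at 0. Hence
\begin{equation}\label{stage}
  v(t)\geq P\big(Y_j=0\text{ for some }j\in[N,N+s]\big)\,\lv(s).
\end{equation}

For the rest of this section $d=1$. We first study the exponent.

\begin{lemma}\label{exponent}
The number $\beta_m$ is well defined, and $\beta_m\sqrt m\to1/(2\Lambda)$. If $z_m$ maximizes $J(\beta_m,\cdot)$, then for all $m\geq2$,
\begin{equation}\label{orders}
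  \beta_m\asymp m^{-1/2},\qquad z_m\geq cm.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $m$, the bracket in the definition of $J$ is positive, is at most $\sqrt{m/(1-y)}$, and is at most a constant times $y$ near $y=0$, uniformly in $z$. So $J$ is continuous and strictly increasing in $\beta$, with $J(0,z)=0$. Since $y^{-3/2}(a-by)^{-1/2}$ has antiderivative $-(2/a)\sqrt{(a-by)/y}$, we find
\[
  J(1/2,z)=1+\sqrt{(m-z)(z-1)/z}.
\]
This exceeds 1 for $1<z<m$, so $\beta_m$ exists and is unique.

Put $\theta=z/m$ and
\[
  h(\theta)=\frac{\sqrt\theta}{2}\int_\theta^1\frac{dy}{y\sqrt{1-y}}=\sqrt\theta\,\tanh^{-1}\sqrt{1-\theta}.
\]
The substitution $\theta=1/\cosh^2y$ shows that $\max h=\Lambda$. We split the integral defining $J$ at $\theta$. For $y\geq\theta$ the maximum in the integrand is $1-y$, and $1\leq y^{-\beta}\leq m^\beta$. For $y<\theta$ the maximum is at least $z(1-y/\theta)$, so that part of the integral is at most
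\[
  \theta^{-\beta}\int_0^1\big((1-w)^{-1/2}-1\big)w^{-3/2}\,dw\leq2m^\beta.
\]
It follows that
\[
  \beta\big(2\sqrt m\,h(\theta)-\log m\big)\leq J(\beta,z)\leq2\beta m^\beta\big(\sqrt m\,h(\theta)+1\big).
\]
The left inequality, at the maximizer of $h$, gives $\limsup\beta_m\sqrt m\leq1/(2\Lambda)$. In particular $m^{\beta_m}\to1$. The right inequality, at $z_m$, then gives both $\beta_m\sqrt m\to1/(2\Lambda)$ and $h(z_m/m)\to\Lambda$. Since $h(0+)=0$, we obtain \eqref{orders}.
\end{proof}

From now on $\beta=\beta_m$. Let $\nu$ be the measure on $(0,\infty)$ with $\nu(x,\infty)=(\pi x)^{-1/2}$. Its restriction to $[1/\pi,\infty)$ is a probability measure; let $X$ have this law. Wallis' inequalities give
\[
  (\pi(k+1))^{-1/2}\leq q(k)=\binom{2k}{k}4^{-k}\leq(\pi k)^{-1/2},
\]
so the quantile coupling satisfies $|X-\xi|\leq1$.

For $0<s\leq Z\leq ms$, the continuous counterpart of \eqref{slowfast} is
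\[
  \rho_{s,Z}(x)=\max\big(s-x,\ (Z-x)/m\big).
\]
The function $J$ enters through the identity
\begin{equation}\label{identity}
  \int_0^\infty\Big(\rho_{s,Z}(x)^{-\beta}1_{\{x<Z\}}-s^{-\beta}\Big)\,\nu(dx)=\frac{s^{-\beta}}{\sqrt{\pi Z}}\big(J(\beta,Z/s)-1\big).
\end{equation}
To check it, scale to $s=1$ and write $\rho^{-\beta}-1=\int_\rho^1\beta y^{-1-\beta}\,dy$. Then apply Fubini's theorem, noting that $0<\rho_{1,Z}(x)<y$ exactly when $\max(1-y,Z-my)<x<Z$. The right side of \eqref{identity} is never positive, and it vanishes for $Z=z_ms$.

\begin{lemma}\label{approx}
For $t\geq0$ let $\sigma(t)=2+t/2m$ and $g(t)=\sigma(t)^{-\beta}$. Then
\[
  |Tg(t)-g(t)|\leq\frac{C_1\beta}{\sigma(t)}\,g(t)\quad\text{for all }t\geq m.
\]
\end{lemma}

\begin{proof}
Put $s=t/2m\geq1/2$, so that $s\asymp\sigma(t)$. For the schedule \eqref{slowfast} we have $s-1\leq K\leq ms$ and
\[
  \sigma(r_k)=2+\max\big(s-k,\ (K-k)/m\big),\quad k\leq K.
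\]

For the upper bound, take the $K$ which attains $Tg(t)$, and let $Z=K+2\in[s+1,m(s+1)]$. On $\{\xi\leq K\}$ we have $X<Z$ and $\sigma(r_\xi)\geq\rho_{s+1,Z}(X)$. The integrand in \eqref{identity} is nonnegative on $(0,1/\pi)$, so
\[
  Tg(t)\leq E\big(\rho_{s+1,Z}(X)^{-\beta};X<Z\big)\leq(s+1)^{-\beta}\leq\left(1+\frac{2\beta}{\sigma(t)}\right)g(t).
\]

For the lower bound, take $Z=z_ms$, $K=\lfloor Z\rfloor$ and $\rho=\rho_{s,Z}$. On $\{X\leq Z-1\}$ we have $\xi\leq K$ and $\sigma(r_\xi)\leq\rho(X)+3$. By \eqref{identity},
\begin{align}\label{errors}
  Tg(t)\geq s^{-\beta}&-\int_0^{1/\pi}(\rho^{-\beta}-s^{-\beta})\,d\nu-P(Z-1<X<Z)\notag\\
  &-E\big(\rho(X)^{-\beta}-(\rho(X)+3)^{-\beta};X<Z\big).
\end{align}
On $(0,1/\pi)$ we have $\rho(x)\geq s-x\geq s/3$, so the integral is at most $C\beta s^{-1-\beta}$. The probability is at most $CZ^{-3/2}$.

We split the expectation at $X=Z/2$. If $X\leq Z/2$ then $\rho(X)\geq Z/2m\geq cs$, so this part is at most $C\beta s^{-1-\beta}$. On $(Z/2,Z)$ the density of $X$ is at most $CZ^{-3/2}$, and $\rho(x)\geq(Z-x)/m$. The function $y^{-\beta}-(y+3)^{-\beta}$ is decreasing, and its integral over $(0,\infty)$ equals $\int_0^3y^{-\beta}\,dy\leq6$. So this part is at most $CmZ^{-3/2}$.

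Finally, \eqref{orders} gives $mZ^{-3/2}\leq Cm^{-1/2}s^{-3/2}\leq C\beta s^{-1-\beta}$. Thus \eqref{errors} yields $Tg(t)\geq g(t)-C\beta\sigma(t)^{-1-\beta}$.
\end{proof}

The error in Lemma \ref{approx} is incurred at every visit to 0. We absorb it by bending $g$. Let $A\geq2$, and define $g_\pm=\Phi_\pm\circ g$, where
\[
  \Phi_\pm(y)=y(1+\eta)^{\mp2\beta},\qquad\eta=\eta(y)=Ay^{1/(2\beta)}.
\]
Then
\[
  \Phi_+'=(1+\eta)^{-2\beta-1},\qquad\Phi_-'=(1+\eta)^{2\beta}\left(1+\frac{\eta}{1+\eta}\right).
\]
So both functions are increasing, $\Phi_+$ is concave, $\Phi_-$ is convex, and
\[
  \Phi_+-y\Phi_+'=\eta\,y\Phi_+',\qquad\Phi_--y\Phi_-'=-\frac{\eta}{1+2\eta}\,y\Phi_-'.
\]

Fix $t\geq m$ and put $y=g(t)$ and $\sigma=\sigma(t)$, so that $\eta=A\sigma^{-1/2}$. Consider a schedule from $t$ whose last nonnegative term is $r_K$. Comparing $\Phi_+$ with its tangent line at $y$ gives
\[
  \sum_kp_kg_+(r_k)-g_+(t)\leq\Phi_+'(y)\Big(\sum_kp_kg(r_k)-y\Big)-q(K)\big(\Phi_+(y)-y\Phi_+'(y)\big).
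\]
The reverse inequality holds for $g_-$ and $\Phi_-$. Also $q(K)\geq q(t/2)\geq c_1\beta\sigma^{-1/2}$, by \eqref{orders}. Lemma \ref{approx} therefore gives
\begin{align*}
  Tg_+(t)-g_+(t)&\leq y\Phi_+'(y)\,\frac\beta\sigma\,(C_1-c_1A),\\
  Tg_-(t)-g_-(t)&\geq y\Phi_-'(y)\,\frac\beta\sigma\left(\frac{c_1A}{1+2\eta}-C_1\right).
\end{align*}
Take $A=\max(2,3C_1/c_1)$ and $t_0=2mA^2$. For $t\geq t_0$ we have $\eta\leq1$, so $Tg_+\leq g_+$ and $Tg_-\geq g_-$ on $[t_0,\infty)$.

It remains to treat $m\leq t<t_0$. Apply \eqref{stage} with $s=m-1$, so that $\lv(s)=1$ and $N=\lfloor t/m\rfloor\leq2A^2$. The interval $[N,N+1]$ contains an even integer, so $v(t)\geq c$. Decomposing according to the last zero of $Y$ before time $N$ gives $1-v(t)\leq Nq(m/2)\leq C/\sqrt m$. These two bounds show that $v=e^{O(\beta)}$ on $[0,t_0)$.

We also have $g=e^{O(\beta)}$ on $[0,t_0)$, and $g_\pm=ge^{O(\beta)}$ everywhere. By Lemma \ref{dp}(b),
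\[
  e^{-C\beta}g_-(n)\leq v(n)\leq e^{C\beta}g_+(n)\quad\text{for all }n.
\]
Since $g(n)=(n/m)^{-\beta}e^{O(\beta)}$ for $n\geq m$, this is the main estimate of Theorem \ref{1d}. The final statement of the theorem follows from this estimate and Lemma \ref{exponent}.

\section{Proof of Theorem \ref{2d}}
We keep the notation of Lemma \ref{dp}. For planar SSRW it is known that
\begin{equation}\label{pk}
  p_k=\frac{\pi}{k\log^2k}\left(1+O\Big(\frac1{\log k}\Big)\right),\quad k\geq 2.
\end{equation}
See the treatment of P\'olya's drunkard problem in \cite[Section VI.10]{FS09}, or \cite{Uc11} for general walks. Summing, and using recurrence, we get for $x\geq2$
\begin{equation}\label{tail}
  q(x)=\frac{\pi}{\log x}\left(1+O\Big(\frac1{\log x}\Big)\right),\qquad\frac1x\sum_{k\leq x}kp_k=O\Big(\frac1{\log^2x}\Big).
\end{equation}

\subsection*{Part (i)}
In this part constants may depend on $m$. The main contribution to $v(t)$ will come from one excursion which uses up nearly all of the time. By moving slowly the walker needs this excursion to have only about $t/m$ steps, which gains a factor $m$ in \eqref{pk}. By moving fast near the end it keeps as many chances of returning as SSRW has.

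Call a set of integers \emph{separated} if it contains no two consecutive integers. Define
\[
  M(t)=\max_{0\leq s\leq t}(s+1)v(s),\qquad V(t)=2\max_{S\subset[0,t]\text{ separated}}\ \sum_{s\in S}v(s).
\]
For $1\leq x\leq t$ and $t\geq2$ we have
\begin{equation}\label{VM}
  0\leq V(t)-V(x)\leq2\sum_{x<s\leq t}v(s)\leq2M(t)\log\frac{2t}x,\qquad V(t)\leq CM(t)\log t.
\end{equation}

\begin{lemma}\label{onejump}
As $t\to\infty$,
\[
  v(t)=\frac{mV(t)}{t\log t}+O\left(\frac{M(t)\log\log t}{t\log t}\right).
\]
\end{lemma}

\begin{proof}
Write
\[
  L=\log t,\quad M=M(t),\quad\ep=\frac{\log L}{L},\quad\ell=\frac t{8m},\quad q=q(\ell),\quad a=\frac{mV(t)}{tL}.
\]
By \eqref{VM}, $a=O(M/t)$. For integers $s\in[t/2,t]$, let $H(s)$ be the maximum of $\sum_{k>\ell}p_kv(r_k)$ over schedules from $s$. We claim that
\begin{equation}\label{far}
  H(s)=\frac{\pi mV(t)}{sL^2}+O\Big(\frac{M\ep}{tL}\Big).
\end{equation}

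For $k>\ell$ we have $p_k\leq C/(tL^2)$. So by \eqref{VM}, the terms with $r_k>t/L$ fit into the error term. If $0\leq r_k\leq t/L$ then $k\geq(s-t/L)/2m$, and hence $p_k\leq2\pi m(1+C/L)/(sL^2)$. These values $r_k$ form a separated set, and the upper bound in \eqref{far} follows.

For the lower bound, let $S$ attain $V(t/L)$ and be maximal under inclusion. Neighboring elements of $S$ differ by 2 or 3, which is less than $2m$. Every integer $D\geq2$ is a sum of $\lceil D/2m\rceil$ integers from $[2,2m]$. So there is a schedule from $s$ which visits every element of $S$, at indices $k=s/2m+O(t/L)$. These indices exceed $\ell$, and $p_k=2\pi m(1+O(1/L))/(sL^2)$ for each of them. Since $V(t/L)=V(t)+O(M\log L)$, this proves \eqref{far}.

By \eqref{tail} and \eqref{far}, $|H(s)-qa|\leq C_2q(M/t)(\ep+(t-s)/t)$. Since $v(s)=Tv(s)$, it follows that
\begin{equation}\label{near}
  |v(s)-a|\leq\max_r\sum_{k\leq\ell}p_k|v(r_k)-a|+C_2\,q\,\frac Mt\Big(\ep+\frac{t-s}t\Big).
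\end{equation}
In this sum $r_k\geq s-2mk\geq t/4$. We now show by induction on $s$ that
\begin{equation}\label{induct}
  |v(s)-a|\leq\frac Mt\Big((C_2+1)\ep+B\,\frac{t-s}t\Big),\quad t/4\leq s\leq t.
\end{equation}
Choose the constant $B\geq C_2$ so large that \eqref{induct} holds for $t/4\leq s<t/2$. For $s\geq t/2$, the induction hypothesis bounds the right side of \eqref{near} by $M/t$ times
\[
  (1-q)\Big((C_2+1)\ep+B\,\frac{t-s}t\Big)+\frac{2mB}t\sum_{k\leq\ell}kp_k+C_2\,q\Big(\ep+\frac{t-s}t\Big).
\]
By \eqref{tail} the middle term is $O(L^{-2})$, which is less than $q\ep$ for large $t$. This proves \eqref{induct}, and the case $s=t$ is the lemma.
\end{proof}

Put $V_j=V(2^j)$, $M_j=M(2^j)$, $x_j=V_j/j$ and $y_j=\max_{1\leq i\leq j}x_i$. Lemma \ref{onejump} and \eqref{VM} give
\begin{equation}\label{dyadic}
  v(s)=\frac{mx_j}{s\log2}+O\Big(\frac{M_{j+1}\log j}{j2^j}\Big),\quad2^j<s\leq2^{j+1}.
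\end{equation}
For large $j$ this implies $M_{j+1}\leq\max(M_j,\ Cx_j+M_{j+1}/2)$, and therefore $M_{j+1}\leq Cy_j$.

The sum of $1/s$ over a separated subset of $(2^j,2^{j+1}]$ is at most $\frac12\log2+O(2^{-j})$. The even integers in this interval attain that value, and they can be adjoined to any separated subset of $[0,2^j]$. So \eqref{dyadic} gives $V_{j+1}=V_j+mx_j+O(y_j(\log j)/j)$, that is,
\begin{equation}\label{recursion}
  x_{j+1}-x_j=\frac{m-1}{j+1}\,x_j+O\Big(\frac{y_j\log j}{j^2}\Big).
\end{equation}

By \eqref{trivial}, $x_j\geq c$. If $\{y_j\}$ were bounded, \eqref{recursion} would give $x_{j+1}-x_j\geq c/j$ for large $j$, a contradiction. Hence $x_j=y_j$ for arbitrarily large $j$. At a sufficiently large such $j$, \eqref{recursion} gives $x_{j+1}>x_j$, so that $x_{j+1}=y_{j+1}$ too. Thus $x_j=y_j$ for all large $j$, and
\[
  \frac{x_{j+1}}{x_j}=1+\frac{m-1}j+O\Big(\frac{\log j}{j^2}\Big).
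\]
It follows that $x_j/j^{m-1}$ has a positive finite limit, and that $M_{j+1}=O(x_j)$. Substituting in \eqref{dyadic} proves (i).

\subsection*{Part (ii)}
Constants are again independent of $m$. We write $m=m_n$ and $u=u_n$.

As in \cite{Al13}, we bound a hitting probability by a ratio of expected numbers of visits. For $1\leq N\leq s$, the strong Markov property gives
\[
  P\big(Y_j=0\text{ for some }j\in[N,s]\big)\geq\frac{\sum_{j=N}^sP(Y_j=0)}{\sum_{j=0}^sP(Y_j=0)}\geq\frac{\log(s/N)-C}{\log s+C}.
\]
In \eqref{stage} we have $N\leq2t/m$ whenever $t\geq m$. Applying \eqref{stage} at each horizon between $s$ and $t$, we conclude that for real $m/2\leq s\leq t$,
\begin{equation}\label{stage2}
  \lv(t)\geq\frac{\log(ms/t)-C}{\log s+C}\ \lv(s).
\end{equation}

Fix $\delta\in(0,1)$. If $u\log u\geq\log n$, the required lower bound on $v(n)$ is \eqref{trivial}. Otherwise $m>u$, so $m$ is large. Starting from $t=n$, we apply \eqref{stage2} repeatedly with $s=\max(t/m^{1-\delta},m/2)$, until we reach $\lv(m/2)=1$. For large $n$ each factor is at least $\delta/2u$. So
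\[
  -\log v(n)\leq\Big(\frac u{1-\delta}+1\Big)\log\frac{2u}\delta,
\]
which suffices because $\delta$ is arbitrary.

For the upper bound on $v(n)$, let
\[
  b=(1-\delta)\min\Big(1,\frac{\log u}{\log m}\Big),\qquad g(t)=(t+2)^{-b}.
\]
We claim that $Tg\leq g$ on $[n^\delta,n]$ when $n$ is large. For $t$ in this range put $L=\log t$ and $\ell=t/4m$. Since $m=n^{o(1)}$, we have $\log\ell\sim L$. Take the schedule \eqref{slowfast} which attains $Tg(t)$; it has $\ell\leq K\leq t/2$. For $k\leq\ell$ we have $g(r_k)/g(t)\leq1+k/\ell$, so by \eqref{tail},
\[
  \sum_{k\leq\ell}p_k\frac{g(r_k)}{g(t)}\leq1-q(\ell)+\frac C{L^2}\leq1-\frac cL.
\]
For the other terms we use $r_k\geq2(K-k)$ and split the sum at $K/2$. This gives
\begin{align*}
  \sum_{\ell<k\leq K}p_k\frac{g(r_k)}{g(t)}&\leq\frac C{L^2}\sum_{\ell<k\leq K}\frac1k\Big(\frac t{K-k+1}\Big)^b\\
  &\leq\frac C{L^2}\Big(\frac tK\Big)^b\Big(\log m+\frac1{1-b}\Big)\leq\frac{Cm^b\log m}{\delta L^2}.
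\end{align*}
Now $m^b\leq u^{1-\delta}$ and $(\log m)/L\leq1/(\delta u)$. So the last expression is at most $C/(\delta^2u^\delta L)$, and the claim follows because $u\to\infty$.

Lemma \ref{dp}(b), applied to $(n^\delta+2)^bg$, now gives
\[
  -\log v(n)\geq(1-\delta)b\log n-C=(1-\delta)^2\min(\log n,u\log u)-C.
\]
This proves (ii).

\subsection*{Part (iii)}
Now $u=\lim u_n$, and $m=m_n\to\infty$. We first record some properties of $F$. It is positive, since we may use a chain with all gaps less than 1. All the factors in \eqref{Fdef} lie in $[0,1]$, so truncating chains shows that $F$ is nonincreasing. Raising the last point of a chain by $h$ lowers the product by at most $h$. If this would make the last gap exceed 1, the product was at most $h$ already. Hence $F$ is 1-Lipschitz. Finally,
\begin{equation}\label{Fsuper}
  F(a)\geq\Big(1-\frac{a-1}w\Big)F(w)\quad\text{for }a\geq1,\ 0<w\leq a.
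\end{equation}
This is trivial if $w\leq a-1$. If $w\geq\max(1,a-1)$, append $a$ to a chain ending at $w$. If $a-1<w<1$, the right side is at most $2-a\leq F(a)$.

For the lower bound, fix a chain ending at $u$ with all gaps less than 1. Apply \eqref{stage2} to the successive pairs of
\[
  m/2,\ m^{a_1},\ \dots,\ m^{a_{k-1}},\ \max(n,m^u).
\]
The factors converge to those in \eqref{Fdef}, so $\liminf v(n)\geq F(u)$.

For the upper bound, fix $\delta\in(0,1)$. Let $g(t)=F(\log_mt)+\delta$ for $t\geq1$, and $g(0)=1+\delta$. By the Lipschitz property, $g\geq1\geq v$ on $[0,m^{1+\delta})$. Let $t=m^a\in[m^{1+\delta},n]$ and $\ell=t/4m$. Take the schedule \eqref{slowfast} which attains $Tg(t)$, and write its parameter as $K=m^w$. Then $a-1-o(1)\leq w\leq a$. Here and below, estimates are uniform in $t$ but may depend on $\delta$ and $u$.

For $k\leq\ell$ we have $g(r_k)\leq g(t)+k/\ell$. For $\ell<k\leq K/2$ we have $r_k\geq K$, and so $g(r_k)\leq g(K)$. The indices in $(K/2,K]$ have total probability $O(1/\log^2m)$. With \eqref{tail}, this gives
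\[
  Tg(t)\leq(1-q(\ell))g(t)+(q(\ell)-q(K))g(K)+O(1/\log^2m).
\]
Also $q(\ell)\asymp1/\log m$ and $q(K)/q(\ell)=(a-1)/w+o(1)$. By \eqref{Fsuper},
\begin{align*}
  \frac{Tg(t)-g(t)}{q(\ell)}&\leq\Big(1-\frac{a-1}w\Big)(F(w)+\delta)-F(a)-\delta+o(1)\\
  &\leq-\delta\,\frac{a-1}w+o(1)\leq-\frac{\delta^2}{1+\delta}+o(1).
\end{align*}
For large $n$, Lemma \ref{dp}(b) therefore gives $v(n)\leq F(u_n)+\delta$. Hence $v(n)\to F(u)$.

It remains to compute $F$ on $[1,2]$. The chain $1\leq w\leq u$ has value $(2-w)(1-(u-1)/w)$, which is largest at $w=\max(1,\sqrt{2(u-1)})$. Call the maximum $F_2(u)$; it is the function stated in the theorem. To see that longer chains do no better, it suffices by induction to check that
\[
  F_2(w)\Big(1-\frac{u-1}w\Big)\leq F_2(u),\quad1\leq w\leq u\leq2.
\]
For $w\leq3/2$ this holds by the definition of $F_2(u)$. For $w\geq3/2$ the left side decreases in $w$, since its logarithmic derivative is
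\[
  -\frac1{\sqrt{w-1}\,(\sqrt2-\sqrt{w-1})}+\frac{u-1}{w(w-u+1)}\leq-2+\frac43.
\]
This completes the proof of Theorem \ref{2d}.

\section{Proof of Theorem \ref{3d}}
For $d\geq3$ the return probability $p=P(\xi<\infty)$ is less than 1, and $p_k\sim(1-p)^2P(Y_{2k}=0)$; see \cite{DK11}. In particular $p_k\asymp k^{-d/2}$ for $k\geq1$.

Along with $\lv$ we use $\uv(x)=\sup_{t\geq x}v(t)$, and we put
\[
  \lV(x)=\int_0^x\lv(y)\,dy,\qquad\uV(x)=\int_0^x\uv(y)\,dy.
\]
These functions are increasing and concave, so $x^{-d/2}\lV(x)$ and $x^{-d/2}\uV(x)$ are decreasing. We claim that
\begin{equation}\label{transient}
  \lv(mx)\geq cx^{-d/2}\lV(x),\qquad\uv(mx)\leq Cx^{-d/2}\uV(x),\qquad x\geq1.
\end{equation}

For the first inequality, let $t\geq m$ be an integer and $x=t/m$. Use the schedule \eqref{slowfast} with $K=\lfloor x\rfloor$. It has $r_k=2(K-k)$ for $x/2\leq k\leq K$. The number $I$ of these indices satisfies $2I\geq\max(2,x-2)\geq x/2$. Thus
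\[
  v(t)\geq cx^{-d/2}\sum_{i=0}^{I-1}v(2i)\geq\frac c2x^{-d/2}\lV(2I)\geq\frac c4x^{-d/2}\lV(x).
\]
Since $x^{-d/2}\lV(x)$ is decreasing and equals 1 at $x=1$, the bound for $\lv$ follows.

For the second inequality, write $\phi(x)=x^{-d/2}\uV(x)$ and fix $\ep>0$ with $p(1-\ep)^{-d/2}<1$. Consider any schedule from an integer $t=mx\geq m$. The indices $k\leq\ep x/2$ contribute at most $p\,\uv((1-\ep)t)$ to $\sum_kp_kv(r_k)$. Among the other indices, those with $r_k\leq x$ contribute at most $Cx^{-d/2}(1+\uV(x))\leq C\phi(x)$. Those with $r_k>x$ contribute at most $Cx^{1-d/2}\uv(x)\leq C\phi(x)$. By monotonicity we obtain
\[
  \uv(mx)\leq p\,\uv((1-\ep)mx)+C\phi(x)\quad\text{for all real }x\geq1.
\]
We have $\phi((1-\ep)x)\leq(1-\ep)^{-d/2}\phi(x)$, and $\uv(mx)\leq1\leq\phi(x)$ for $0<x\leq1$. Iterating therefore gives the second inequality in \eqref{transient}.

In view of \eqref{transient}, it is enough to show that $\lV\geq cU$ and $\uV\leq CU$. Both inequalities hold on $[0,m]$. For $x\geq m$ define
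\[
  \mI G(x)=m+m\int_1^{x/m}y^{-d/2}G(y)\,dy.
\]
Integrating \eqref{transient} gives $\lV\geq c\,\mI\lV$ and $\uV\leq C\,\mI\uV$ on $[m,\infty)$.

Next, $\mI U\asymp U$ on $[m,m^3]$. For $d\geq5$ the integral in $\mI U$ is bounded, because $U(y)\leq y$. For $d=4$ it equals $\log(x/m)$ up to $x=m^2$, and increases by at most 2 after that. For $d=3$ it equals $2(\sqrt{x/m}-1)$ up to $x=m^2$, and then increases by $\sqrt m\log(x/m^2)$.

The value $\mI G(x)$ involves $G$ only on $[1,x/m]$. So the inequalities $\lV\geq cU$ and $\uV\leq CU$ extend from $[0,m]$ to $[0,m^2]$, and then to $[0,m^3]$.

Beyond $m^3$ the function $U$ is constant, so the bound on $\lV$ holds everywhere. For $x\geq Bm^3$, with $B\geq1$ a sufficiently large constant, \eqref{transient} gives
\[
  \uV(x)-\uV(Bm^3)\leq Cm\,\uV(x)\int_{Bm^2}^\infty y^{-3/2}\,dy\leq\frac12\uV(x).
\]
By concavity, $\uV(x)\leq2\uV(Bm^3)\leq2B\,\uV(m^3)\leq CU(m^3)$. Thus the bound on $\uV$ also holds everywhere, and Theorem \ref{3d} is proved.

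\end{document}
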